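\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\giv}{\!\mid\!}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\he}{\mathrm{He}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\bsc}{\boldsymbol{c}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsw}{\boldsymbol{w}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
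\newcommand{\tby}{\tilde{\boldsymbol{y}}}
\newcommand{\olt}{\overline{\tau}}
\newcommand{\ltwo}[1]{\Vert #1\Vert_{L^2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Mean dimension of sums of multiquadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far from additive a linear combination of $n$
generalized multiquadrics on $\real^d$ can be, when its centers and
coefficients are unrestricted. For fixed $n$, and IID inputs with a
bounded density and all moments finite, the supremum of the mean
dimension is $\lceil n/2\rceil+O(1/d)$ if the terms share a shape
parameter, whatever its value. It is $n+O(1/d)$ if every term has its
own. Thus two multiquadrics of one shape stay essentially additive
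however they cancel, and an interaction of order $k$ first becomes
possible with $2k-1$ terms. For Gaussian inputs, with the shapes also
optimized, the two suprema are asymptotic to $\lceil n/2\rceil$ and
$n$ whenever $n=o(d)$. Some such restriction is needed, because about
$d/2$ terms of one shape can have mean dimension arbitrarily close
to~$d$.
\end{abstract}

\section{Introduction}

Radial basis functions (RBFs) are seldom used one at a time.
Interpolation and regression form linear combinations of them, often
with large coefficients of mixed sign. A structural property of one
basis function limits those methods only to the extent that it survives
in such combinations. Here we ask how much survives of the near
additivity of the generalized multiquadrics
$(a+\Vert\bsx-\bsc\Vert^2)^p$, a family that contains the RBF of
\cite{hard:1971} at $p=1/2$. We call $a\ge0$ the shape parameter.

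Our yardstick is the mean dimension, which is the average order of the
effects in the functional ANOVA decomposition, weighted by their
variances. \cite{hoyt:owen:2023} prove that one multiquadric with
nonzero $p<1$ has mean dimension $1+O(1/d)$ under moment conditions,
whereas one Gaussian RBF can have any mean dimension in $(1,d)$. They
observe that a sum of multiquadrics might escape additivity if the
additive parts of its terms cancel. They also predict poor conditioning
and trouble with interactions of two or three factors. Their theorem
does not bound the mean dimension of a sum, since the variance of a sum
can be arbitrarily small compared to the variances of its terms.

We find the exact amount that cancellation can achieve as $d\to\infty$.
Let the inputs be IID with a bounded density and all moments finite,
and fix $n$. Over all centers and coefficients, the largest mean
dimension of a sum of $n$ multiquadrics with common shape $a$ is
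$\lceil n/2\rceil+O(1/d)$, uniformly in $a$. The rate $1+O(1/d)$
therefore extends from one term to two and fails for three. With a
separate shape for each term, a device studied by
\cite{kans:carl:1992}, the answer becomes $n+O(1/d)$. For Gaussian
inputs and optimized shapes, both answers remain correct to within a
factor $1+o(1)$ for all $n=o(d)$.

A small case shows where the factor of two comes from. To first order,
a multiquadric centered at $\bsc$ fluctuates like a combination of the
additive functions $\Vert\bsx\Vert^2$ and $\bsc^\tran\bsx$. Adding the
one centered at $-\bsc$ removes the second of these and leaves the
first. It takes a third term, say centered at the origin, to remove
both and expose the interactions. Two terms with one center and
different shapes have proportional first order parts, so in that case
two are enough. The hard part is to rule out better schemes, including
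those in which centers coalesce or escape to infinity at unrelated
rates. We do that with an inequality for signed measures having $2k+1$
atoms on a sphere. It says that their moments up to degree $k$ control
all higher moments, with constants that depend on neither the dimension
nor the separation of the atoms.

Several earlier ideas are close to ours. Nearly flat RBFs span nearly
polynomial spaces \citep{dris:forn:2002,scha:2005}, and
\cite{debo:ron:1990} describe the corresponding limits for
exponentials. Those results fix the dimension and the nodes. Our
examples are in that tradition. \cite{lin:tegm:roll:2017} count the
neurons needed to multiply $k$ numbers by matching Taylor coefficients.
For kernel regression with randomly sampled centers, polynomial
barriers in high dimension appear in \cite{ghor:etal:2021} and
\cite{donh:etal:2021}. More recently, \cite{bouh:2026} gives an
obstruction to fitting quadratics by inverse multiquadrics whose
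coefficients obey a budget, and \cite{bern:2026} builds Hermite
functions from coalescing Gaussians to refute Bernstein inequalities in
fixed dimension. We know of no earlier bound on the mean dimension of
multiquadric sums with unrestricted coefficients, even for $n=2$.

Section~\ref{sec:notation} defines the classes of sums and reviews mean
dimension. Section~\ref{sec:fixed} treats a fixed number of terms and
draws consequences for approximating interactions.
Section~\ref{sec:growing} lets $n$ grow with $d$ for Gaussian inputs.
Section~\ref{sec:full} shows that for those inputs about $d/2$ terms
can bring the mean dimension close to $d$.
Section~\ref{sec:discussion} lists some questions that we leave open.
Three appendices contain the moment inequality, the upper bounds and
the constructions.

\section{Notation and background}\label{sec:notation}

The input $\bsx=(x_1,\dots,x_d)$ has independent components, and
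$\bsx_{-j}$ omits the $j$'th one. The Euclidean norm is
$\Vert\cdot\Vert$, and $\ltwo{f}^2=\e(|f(\bsx)|^2)$. We write $\sd(f)$
for the standard deviation of $f(\bsx)$ and put
$\bse=(1,\dots,1)/\sqrt d$. For a polynomial $Q$ in any number of
variables, $|Q|_B$ is the maximum of $|Q|$ on the closed unit ball $B$.
The letter $C$ denotes a finite constant that may increase from one
occurrence to the next. It never depends on $d$ or on the centers,
shapes and coefficients.

\subsection{Sums of multiquadrics}

Fix an exponent $p\in\real\setminus\{0,1,2,\dots\}$. For $n\ge1$, let
$\cg_n$ be the set of functions
\begin{align}\label{eq:sum}
f(\bsx)=\beta_0+\sum_{i=1}^n\beta_i
\bigl(a_i+\Vert\bsx-\bsc_i\Vert^2\bigr)^p,
\qquad \beta_i\in\real,\quad a_i\ge0,\quad\bsc_i\in\real^d.
\end{align}
The subset with $a_1=\dots=a_n=a$ is $\cf_n(a)$, and
$\cf_n=\bigcup_{a\ge0}\cf_n(a)$. The intercept $\beta_0$ is a
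convenience that has no effect on mean dimension. To treat both kinds
of sum together we set
\begin{align}\label{eq:defk}
k=\begin{cases}
\lceil n/2\rceil,&\text{for }\cf_n(a)\text{ and }\cf_n\\
n,&\text{for }\cg_n.
\end{cases}
\end{align}
In either case $n\le2k$. The ratios $|p-j|/(j+1)$ for integers $j\ge0$
are bounded away from $0$ and $\infty$, so for a constant $C$ depending
on $p$,
\begin{align}\label{eq:binom}
C^{-j}\le\Bigl|\binom pj\Bigr|\le C^j,\qquad j\ge0.
\end{align}

\subsection{ANOVA and mean dimension}

A square integrable $f$ is a sum of orthogonal effects $f_u$, one for
each $u\subseteq\{1,\dots,d\}$, where $f_u$ involves only the inputs in
$u$ and integrates to zero over each of them
\citep{hoef:1948,efro:stei:1981}. The order of $f_u$ is the cardinality
$|u|$. Let $\sigma^2_u=\var(f_u)$ and $\sigma^2=\var(f)$. If
$0<\sigma^2<\infty$, then the share of variance above order $\ell$ and
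the mean dimension are
\begin{align}\label{eq:nu}
R_\ell(f)=\frac1{\sigma^2}\sum_{|u|>\ell}\sigma_u^2
\quad\text{and}\quad
\nu(f)=\frac1{\sigma^2}\sum_u|u|\sigma^2_u=\sum_{\ell=0}^{d-1}R_\ell(f).
\end{align}
For fixed $d$, the map $\nu$ is continuous in $L^2$ at nonconstant
functions. \cite{liu:owen:2006} show that
\begin{align}\label{eq:sobol}
\nu(f)=\frac1{\sigma^2}\sum_{j=1}^d\olt^2_j,
\qquad\text{where}\quad
\olt_j^2=\e\bigl(\var(f(\bsx)\giv\bsx_{-j})\bigr).
\end{align}
For a class $\ch$ of functions, $\nu^*(\ch)$ denotes the supremum of
$\nu(f)$ over those $f\in\ch$ with positive finite variance.

A product of $\ell$ additive functions expands into terms that each
involve at most $\ell$ inputs. Hence a polynomial of degree $\ell$ in
additive functions has no effects of order above $\ell$. This is the
source of our upper bounds.

\section{A fixed number of terms}\label{sec:fixed}

\subsection{Parametrization of the sums}\label{sec:param}

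Take $f$ as in~\eqref{eq:sum}, with $d\ge n+2$. Choose a subspace
$V\subset\real^d$ of dimension $n+1$ containing $\bse$ and all the
centers. Give it an orthonormal basis that starts with $\bse$, and
identify each $\bsc_i$ with its coordinates in that basis. Let
$\tby=(y_1,\dots,y_{n+1})$ be the coordinates of the projection of
$\bsx$ on $V$, so that $y_1=\bse^\tran\bsx$. Put
$$
y_0=\frac{\Vert\bsx\Vert^2-d}{2\sqrt d}
\quad\text{and}\quad
\bsy=(y_0,\tby)\in\real^{n+2}.
$$
Every component of $\bsy$ is an additive function of $\bsx$. Expanding
the square gives
\begin{align}\label{eq:lift}
\frac{a_i+\Vert\bsx-\bsc_i\Vert^2}{a_i+d+\Vert\bsc_i\Vert^2}
=1+\frac{\bsz_i^\tran\bsy}{\sqrt d},
\qquad\text{for}\quad
\bsz_i=\frac{(2d,\,-2\sqrt d\,\bsc_i)}{a_i+d+\Vert\bsc_i\Vert^2},
\end{align}
and $\Vert\bsz_i\Vert\le2$ for every center and shape. We represent the
intercept by $\bsz_0=0$. After rescaling the coefficients,
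$$
f=\sum_{i=0}^n\gamma_i\Bigl(1+\frac{\bsz_i^\tran\bsy}{\sqrt d}\Bigr)^p.
$$
Its Taylor polynomial of degree $\ell$ in $\bsy$ is
\begin{align}\label{eq:taylor}
P_\ell(\bsy)=\sum_{j=0}^\ell\binom pj d^{-j/2}M_j(\bsy),
\qquad\text{where}\quad
M_j(\bsy)=\sum_{i=0}^n\gamma_i(\bsz_i^\tran\bsy)^j
\end{align}
and $0^0=1$. Because of cancellation, we cannot measure the size of $f$
by the size of the $\gamma_i$. We use instead
\begin{align}\label{eq:defK}
K=\max_{0\le j\le k}|M_j|_B.
\end{align}
Proposition~\ref{prop:moments} in Appendix~\ref{sec:moments} shows that
$|M_j|_B\le C^jK$ for all $j>k$. In words, cancelling the Taylor terms
through degree $k$ also cancels all of the later ones. For a common
shape, the $\bsz_i$ lie on an ellipsoid through the origin, and that is
why $\lceil n/2\rceil$ degrees suffice.

\subsection{Assumptions on $\bsx$}

We say that the inputs are \emph{regular} if the $x_j$ are IID from a
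distribution that does not depend on $d$ and has a bounded density,
mean $0$, variance $1$, and finite moments of all orders. The values of
the mean and variance are only a normalization, since shifting and
scaling all inputs alike just changes the centers, shapes and
coefficients. Gaussian inputs and uniform sampling of a cube are both
covered.

\subsection{Main result for fixed $n$}

The theorem combines two facts. First, Proposition~\ref{prop:tail} in
Appendix~\ref{sec:upper} shows that every nonconstant $f$ in $\cf_n$ or
$\cg_n$ satisfies
\begin{align}\label{eq:tail}
R_\ell(f)\le C^\ell\Bigl(\frac\ell d\Bigr)^{\ell+1-k}
\qquad\text{for }\ell\ge k\text{ and }d\ge C\ell.
\end{align}
For regular inputs, $C$ depends on $p$, $\ell$ and the input
distribution. For Gaussian inputs it depends on $p$ alone. Second,
Proposition~\ref{prop:construct} in Appendix~\ref{sec:lower} shows that
each of $\cf_{2k-1}(a)$ and $\cg_k$ comes within $O(d^{-1/2})$ in $L^2$
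of a function with unit variance whose effects all have order
exactly~$k$.

\begin{theorem}\label{thm:fixed}
Let the inputs be regular, and fix $n\ge1$ and
$p\notin\{0,1,2,\dots\}$. Then as $d\to\infty$,
$$
\nu^*(\cf_n(a))=\Bigl\lceil\frac n2\Bigr\rceil+O\Bigl(\frac1d\Bigr)
\quad\text{and}\quad
\nu^*(\cg_n)=n+O\Bigl(\frac1d\Bigr).
$$
The first error term is uniform over $a\ge0$.
\end{theorem}
\begin{proof}
The shares $R_\ell(f)$ are at most one and are nonincreasing in $\ell$.
From \eqref{eq:nu} and~\eqref{eq:tail},
$$
\nu(f)\le k+R_k(f)+dR_{k+1}(f)=k+O(1/d).
$$
For the reverse inequality, take $f$ from
Proposition~\ref{prop:construct}, noting that
$\cf_{2k-1}(a)\subseteq\cf_n(a)$ when $k=\lceil n/2\rceil$. Its variance
is $1+O(d^{-1/2})$, and its effects of order below $k$ have total
variance $O(1/d)$. Therefore $\nu(f)\ge kR_{k-1}(f)\ge k-O(1/d)$.
\end{proof}

\begin{remark}
For $n=1$ and $p<1$, the rate is that of \cite{hoyt:owen:2023}. They
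need only finitely many moments and they bound the implied constant
explicitly. Theorem~\ref{thm:fixed} assumes more about the inputs, and
it is uniform over centers and shapes.
\end{remark}

\subsection{Approximating interactions}

The bound~\eqref{eq:tail} gives two necessary conditions for fitting a
target with interactions. One is on the number of terms. The other is
on how much they must cancel, and it holds for any number of terms.

\begin{corollary}\label{cor:approx}
Let the inputs be regular and fix $\ell\ge2$. There is a constant $C$
such that the following hold for $d\ge C$ and every $g$ with unit
variance. Let $s=R_{\ell-1}(g)$.
\begin{enumerate}
\item[(a)] If $f\in\cf_{2\ell-2}$ or $f\in\cg_{\ell-1}$, then
$\ltwo{g-f}\ge\sqrt s-Cd^{-1/2}$.
\item[(b)] If $f=f_1+\dots+f_n$ with $f_i\in\cg_1$ and $n$ arbitrary,
and $\ltwo{g-f}\le\sqrt s/2$, then
$$\sum_{i=1}^n\sd(f_i)\ge \sqrt s\,d^{(\ell-1)/2}/C.$$
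\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Pi$ be the orthogonal projection on effects of order $\ell$ or
more, so that $\ltwo{\Pi g}=\sqrt s$. In case (a), \eqref{eq:tail}
gives $\ltwo{\Pi f}\le\epsilon\,\sd(f)$ with $\epsilon=Cd^{-1/2}$. Then
$$
\sqrt s\le\ltwo{g-f}+\epsilon\bigl(1+\ltwo{g-f}\bigr),
$$
which implies $\ltwo{g-f}\ge\sqrt s-2\epsilon$. In case (b), we
apply~\eqref{eq:tail} with $k=1$ to each term and get
$\sqrt s/2\le\ltwo{\Pi f}\le Cd^{-(\ell-1)/2}\sum_i\sd(f_i)$.
\end{proof}

\begin{remark}
Neither part can be improved for general targets.
Proposition~\ref{prop:construct} gives a target with $s=1$ that is
fitted to within $O(d^{-1/2})$ by $2\ell-1$ terms of one shape, whose
standard deviations sum to $O(d^{(\ell-1)/2})$. It gives another that
is fitted equally well from $\cg_\ell$. A particular target may of
course need more terms.
\end{remark}

\section{A growing number of terms}\label{sec:growing}

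For Gaussian inputs, the constant in~\eqref{eq:tail} is free of $\ell$.
That lets $n$ be as large as a small multiple of $d$.

\begin{theorem}\label{thm:growing}
Let $\bsx\sim\dnorm(0,I)$ and $p\notin\{0,1,2,\dots\}$. Let $\ch$ be
$\cf_n$ or $\cg_n$, with $k$ given by~\eqref{eq:defk}. For all $n$ and
$d$,
\begin{align}\label{eq:occupancy}
\nu^*(\ch)\ge d\bigl(1-(1-1/d)^k\bigr).
\end{align}
There is a constant $C$ depending only on $p$ such that for $d\ge Cn$,
\begin{align}\label{eq:growupper}
\nu^*(\ch)\le k+\min\Bigl(\frac{C^n}d,\ \frac{Cn}{\log(d/n)}\Bigr).
\end{align}
In particular, $\nu^*(\cf_n)/\lceil n/2\rceil\to1$ and
$\nu^*(\cg_n)/n\to1$ whenever $n/d\to0$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:flat} in Appendix~\ref{sec:lower}, the Hermite
polynomial $\he_k(\bse^\tran\bsx)$ is in the $L^2$ closure of $\ch$. In
multi-index notation,
$$
\he_k(\bse^\tran\bsx)=d^{-k/2}\sum_{|\alpha|=k}\frac{k!}{\alpha!}
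\prod_{j=1}^d\he_{\alpha_j}(x_j).
$$
These terms are orthogonal. The one indexed by $\alpha$ belongs to the
effect for $u=\{j:\alpha_j>0\}$, and its share of the variance is the
multinomial probability $d^{-k}k!/\alpha!$. The mean dimension is
therefore the expected number of occupied boxes when $k$ balls fall
independently and uniformly into $d$ boxes. This
proves~\eqref{eq:occupancy}.

For the upper bound, let $C_0\ge2$ be a valid constant
in~\eqref{eq:tail}. Put $r_\ell=C_0^\ell(\ell/d)^{\ell+1-k}$ and
$L=\lfloor d/(2eC_0)\rfloor$. For $k\le\ell<L$ we have
$r_{\ell+1}/r_\ell\le eC_0(\ell+1)/d\le1/2$. Hence for
$k\le\ell\le L/2$,
\begin{align}\label{eq:cut}
\nu(f)\le\ell+\sum_{j=\ell}^Lr_j+dr_L
\le\ell+(2+d2^{-L/2})r_\ell\le\ell+Cr_\ell.
\end{align}
Taking $\ell=k$ gives the first bound in~\eqref{eq:growupper}. For the
second, take $\ell=k+s$ with $s=\lfloor 8k\log(C_0)/\log(d/k)\rfloor$.
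If $d/n$ is large enough, then $\ell\le2k\le L/2$ and
$2k/d\le(k/d)^{1/2}$. By the choice of $s$,
$(k/d)^{(s+1)/4}\le C_0^{-2k}$, and so
$$
r_\ell\le C_0^{2k}(k/d)^{(s+1)/2}\le(k/d)^{1/4}\le\frac4{\log(d/k)}.
$$
Now~\eqref{eq:cut} and $k\le n$ give the second bound. The last claim
follows because the right side of~\eqref{eq:occupancy} is at least
$k-k(k-1)/(2d)$.
\end{proof}

\begin{remark}
Since $\nu\le d$, Theorem~\ref{thm:growing} shows that for Gaussian
inputs and all $n$ and $d$, both suprema are within constant factors of
$\min(n,d)$. The factors depend only on $p$.
\end{remark}

\section{Sums with mean dimension near $d$}\label{sec:full}

It is natural to guess from Theorem~\ref{thm:growing} that about $2d$
terms of one shape are needed to bring the mean dimension near $d$. A
quarter of that number is enough. With that many terms we can cancel
the slowly decaying tails and leave a square integrable bump, which can
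then be shrunk in the way that \cite{hoyt:owen:2023} shrink a Gaussian
RBF.

\begin{theorem}\label{thm:full}
Let $\bsx\sim\dnorm(0,I)$ and $p\notin\{0,1,2,\dots\}$. If $n\ge1$ and
$n>d/2+2p+1$, then $\nu^*(\cf_n)=d$.
\end{theorem}
\begin{proof}
Put $r=n-1$ and
$$
g(\bsx)=\sum_{i=0}^r(-1)^i\binom ri\bigl(1+\Vert\bsx-i\bse\Vert^2\bigr)^p.
$$
This is an $r$'th difference of a smooth function whose derivatives of
order $r$ are $O(\Vert\bsx\Vert^{2p-r})$ at infinity. Because
$2(r-2p)>d$, it is square integrable for Lebesgue measure. It is not
identically zero. Indeed, $g(t\bse)$ extends analytically to
$|\im t|<1$, and only the term with $i=0$ is singular at
$t=\sqrt{-1}$.

Let $g_\epsilon(\bsx)=\epsilon^{-d/2}g(\bsx/\epsilon)$, which belongs to
$\cf_n(\epsilon^2)$. By a change of variable,
\begin{align}\label{eq:scale}
\e(g_\epsilon^2)
=(2\pi)^{-d/2}\int g(\bsv)^2e^{-\epsilon^2\Vert\bsv\Vert^2/2}\rd\bsv
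\le(2\pi)^{-d/2}\int g(\bsv)^2\rd\bsv,
\end{align}
with equality in the limit $\epsilon\downarrow0$. If $g$ were bounded
with compact support, then $\e(g_\epsilon\giv\bsx_{-j})$ would be
$O(\epsilon^{1-d/2})$ on an event of probability $O(\epsilon^{d-1})$
and zero elsewhere, so it would tend to $0$ in $L^2$. Such functions
are dense in $L^2(\real^d)$, and~\eqref{eq:scale} applies to the error
of approximation. Hence $\e(g_\epsilon\giv\bsx_{-j})\to0$ in $L^2$ for
our $g$ too. It follows that $\sigma^2$ and every $\olt_j^2$ have the
same positive limit as $\e(g_\epsilon^2)$. By~\eqref{eq:sobol},
$\nu(g_\epsilon)\to d$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the regimes of Theorems~\ref{thm:fixed} and~\ref{thm:growing}, each
further unit of mean dimension costs two multiquadrics of a common
shape, or one of a new shape. For Gaussian inputs it takes on the order
of $d$ multiquadrics to reach a mean dimension proportional to $d$,
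which one Gaussian RBF can do alone. Corollary~\ref{cor:approx} also
supports the concern about conditioning in \cite{hoyt:owen:2023}. To
fit a pure two factor interaction, the terms must together fluctuate on
the order of $\sqrt d$ times as much as their sum does, or more. For
three factors that ratio is at least of order $d$.

We have not found the limit of $\nu^*(\cf_n)/d$ when $n/d$ tends to a
number in $(0,1/2)$, and we do not claim that the error terms
in~\eqref{eq:growupper} are optimal. For growing $n$, our lower bound
sends the shape parameter to infinity and our upper bound uses the
Gaussian density. Whether $\lceil n/2\rceil$ is correct throughout
$n=o(d)$ for a prescribed shape, or for uniform inputs, is left open.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.06542(2026)]{bern:2026}
Failure of isotropic Bernstein inequalities for Gaussian and rational
kernels. Preprint, arXiv:2612.06542, 2026.

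\bibitem[Bouhsine(2026)]{bouh:2026}
T.~Bouhsine. A universal reproducing kernel Hilbert space from
polynomial alignment and IMQ distance. arXiv:2605.03262, 2026.

\bibitem[de~Boor and Ron(1990)]{debo:ron:1990}
C.~de~Boor and A.~Ron. On multivariate polynomial interpolation.
\emph{Constructive Approximation}, 6:287--302, 1990.

\bibitem[Donhauser et~al.(2021)]{donh:etal:2021}
K.~Donhauser, M.~Wu, and F.~Yang. How rotational invariance of common
kernels prevents generalization in high dimensions. In
\emph{International Conference on Machine Learning}, 2021.

\bibitem[Driscoll and Fornberg(2002)]{dris:forn:2002}
T.~A. Driscoll and B.~Fornberg. Interpolation in the limit of
increasingly flat radial basis functions. \emph{Computers and
Mathematics with Applications}, 43:413--422, 2002.

\bibitem[Efron and Stein(1981)]{efro:stei:1981}
B.~Efron and C.~Stein. The jackknife estimate of variance.
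\emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem[Eisenbud et~al.(1996)]{eise:gree:harr:1996}
D.~Eisenbud, M.~Green, and J.~Harris. Cayley--Bacharach theorems and
conjectures. \emph{Bulletin of the American Mathematical Society},
33:295--324, 1996.

\bibitem[Ghorbani et~al.(2021)]{ghor:etal:2021}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized
two-layers neural networks in high dimension. \emph{Annals of
Statistics}, 49:1029--1054, 2021.

\bibitem[Gordon and Motzkin(1965)]{gord:motz:1965}
B.~Gordon and T.~S. Motzkin. On the zeros of polynomials over division
rings. \emph{Transactions of the American Mathematical Society},
116:218--226, 1965.

\bibitem[Hardy(1971)]{hard:1971}
R.~L. Hardy. Multiquadric equations of topography and other irregular
surfaces. \emph{Journal of Geophysical Research}, 76:1905--1915, 1971.

\bibitem[Hoeffding(1948)]{hoef:1948}
W.~Hoeffding. A class of statistics with asymptotically normal
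distribution. \emph{Annals of Mathematical Statistics}, 19:293--325,
1948.

\bibitem[Hoyt and Owen(2023)]{hoyt:owen:2023}
C.~Hoyt and A.~B. Owen. Mean dimension of radial basis functions.
arXiv:2302.09689, 2023.

\bibitem[Kansa and Carlson(1992)]{kans:carl:1992}
E.~J. Kansa and R.~E. Carlson. Improved accuracy of multiquadric
interpolation using variable shape parameters. \emph{Computers and
Mathematics with Applications}, 24:99--120, 1992.

\bibitem[Kunis et~al.(2016)]{kuni:etal:2016}
S.~Kunis, H.~M. M\"oller, and U.~von~der~Ohe. Prony's method on the
sphere. arXiv:1603.02020, 2016.

\bibitem[Lin et~al.(2017)]{lin:tegm:roll:2017}
H.~W. Lin, M.~Tegmark, and D.~Rolnick. Why does deep and cheap learning
work so well? \emph{Journal of Statistical Physics}, 168:1223--1247,
2017.

\bibitem[Liu and Owen(2006)]{liu:owen:2006}
R.~Liu and A.~B. Owen. Estimating mean dimensionality of analysis of
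variance decompositions. \emph{Journal of the American Statistical
Association}, 101:712--721, 2006.

\bibitem[Rubin and Vitale(1980)]{rubi:vita:1980}
H.~Rubin and R.~A. Vitale. Asymptotic distribution of symmetric
statistics. \emph{Annals of Statistics}, 8:165--170, 1980.

\bibitem[Rudelson and Vershynin(2015)]{rude:vers:2015}
M.~Rudelson and R.~Vershynin. Small ball probabilities for linear
images of high-dimensional distributions. \emph{International
Mathematics Research Notices}, 2015(19):9594--9617, 2015.

\bibitem[Schaback(2005)]{scha:2005}
R.~Schaback. Multivariate interpolation by polynomials and radial basis
functions. \emph{Constructive Approximation}, 21:293--317, 2005.

\bibitem[Tur\'an(1984)]{tura:1984}
P.~Tur\'an. \emph{On a New Method of Analysis and its Applications}.
Wiley, New York, 1984.

\end{thebibliography}

\appendix

\section{Moments of sums of point masses}\label{sec:moments}

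All constants in this appendix are absolute. We start with some
standard comparisons between norms of polynomials, including proofs
because the dependence on degree and dimension matters. They rest on
the following univariate fact, which comes from expanding in Legendre
polynomials. If $q(t)=\sum_{j=0}^\ell q_jt^j$, then
\begin{align}\label{eq:legendre}
\max_jq_j^2\le C^\ell\cdot2\int_{1/2}^1q(t)^2\rd t.
\end{align}

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial of degree at most $\ell$ on $\real^D$.
\begin{enumerate}
\item[(a)] Each homogeneous part $Q_j$ of $Q$ has
$|Q_j|_B\le C^\ell|Q|_B$. On the ball of radius $r\ge1$ about the
origin, $|Q|\le(Cr)^\ell|Q|_B$.
\item[(b)] The average of $Q^2$ over $B$ is at least
$C^{-\ell-D}|Q|_B^2$.
\item[(c)] For any points $\bsz_i\in\real^D$ and real $\gamma_i$, with
$M_j$ as in~\eqref{eq:taylor},
$$\Bigl|\sum_i\gamma_iQ(\bsz_i)\Bigr|
\le C^{\ell+D}|Q|_B\max_{j\le\ell}|M_j|_B.$$
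\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply~\eqref{eq:legendre} to $t\mapsto Q(t\bsv)$ for
$\bsv\in B$. Summing over the homogeneous parts gives the second claim.

For (b), let $|Q|$ attain its maximum over $B$ at $\bsv_*$ and let
$\bsv$ be uniform on $B$. For $1/2\le t\le1$, the point
$\bsv_*+t(\bsv-\bsv_*)$ is uniform on a subset of $B$ with relative
volume $t^D$. So
$\e(Q(\bsv_*+t(\bsv-\bsv_*))^2)\le2^D\e(Q(\bsv)^2)$. Integrate over $t$
and apply~\eqref{eq:legendre} to the constant coefficient $Q(\bsv_*)$.

For (c), let $[F]$ denote the Frobenius norm of the symmetric
coefficient tensor of a homogeneous polynomial $F$ of degree $j$. The
tensor of $M_j$ is $\sum_i\gamma_i\bsz_i^{\otimes j}$, so
$|\sum_i\gamma_iQ_j(\bsz_i)|\le[Q_j][M_j]$. If $\bsv\sim\dnorm(0,I_D)$,
then the part of $F(\bsv)$ with Hermite degree $j$ has second moment
$j![F]^2$. Therefore
$$
j![F]^2\le|F|_B^2\,\e(\Vert\bsv\Vert^{2j})
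\le|F|_B^2(D+2j)^j\le j!\,e^{D+2j}|F|_B^2.
$$
Use this for $F=Q_j$ and $F=M_j$, apply (a), and sum over $j$.
\end{proof}

The next lemma is the key step. On a circle it is an estimate of the
kind used for power sums by \cite{tura:1984}: a sum of $2k+1$
exponentials is controlled by its values at $-k,\dots,k$. A qualitative
relative is the fact that $2k+1$ points of the plane with no $k+2$ on a
line impose independent conditions on polynomials of degree $k$
\citep{eise:gree:harr:1996}. Recovery of atoms on a sphere from their
moments is studied by \cite{kuni:etal:2016}. Our proof removes one atom
at a time using a recurrence with matrix coefficients. It is modeled on
the way that polynomials over the quaternions are built up from
prescribed zeros; see \cite{gord:motz:1965}. We write $\ii=\sqrt{-1}$.

\begin{lemma}\label{lem:sphere}
Let $\bsw_0,\dots,\bsw_n$ be unit vectors in $\real^D$ with $n\le2k$,
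and let $\gamma_0,\dots,\gamma_n$ be real. Suppose that
$|\sum_i\gamma_iQ(\bsw_i)|\le K'|Q|_B$ for all polynomials $Q$ of
degree at most $k$. Then for all integers $j\ge0$ and all
$\Vert\theta\Vert\le1$,
$$
\Bigl|\sum_{i=0}^n\gamma_i(\theta^\tran\bsw_i)^j\Bigr|\le3^{j+k}K'.
$$
\end{lemma}
\begin{proof}
We may assume that $\Vert\theta\Vert=1$. By adding atoms of weight zero
and a zero coordinate if necessary, we may also assume that $n=2k$ and
that $D$ is even. Write $\bsw_i=\cos(t_i)\theta+\sin(t_i)\bsv_i$ for a
unit vector $\bsv_i$ orthogonal to $\theta$, and put
$\zeta_i^{(0)}=\theta-\ii\bsv_i$. Call $\zeta\in\mathbb{C}^D$ null if
$\zeta^\tran\zeta=0$, without conjugation. That means that its real and
imaginary parts are orthogonal and of equal length. Each
$\zeta_i^{(0)}$ is null.

Let $J$ be a real matrix with $J^\tran=-J$ and $J^2=-I$, and let
$S=\cos(t)I+\sin(t)J$. Then $S$ is orthogonal, and for every complex
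$\lambda$,
$$
(\lambda I-S)^\tran(\lambda I-S)=(\lambda^2-2\lambda\cos t+1)I.
$$
So $\lambda I-S$ maps null vectors to null vectors. Given a null vector
$\zeta=\bsv-\ii\bsv'$, we can choose $J$ with $J\bsv=\bsv'$ and
$J\bsv'=-\bsv$, because the orthogonal complement of $\bsv$ and $\bsv'$
has even dimension. Then $J\zeta=\ii\zeta$ and $S\zeta=e^{\ii t}\zeta$.

For $r=0,\dots,2k$ in turn, choose a matrix $S_r$ of this form with
$S_r\zeta_r^{(r)}=e^{\ii t_r}\zeta_r^{(r)}$, and set
$$
\zeta_i^{(r+1)}=(e^{\ii t_i}I-S_r)\zeta_i^{(r)},\qquad 0\le i\le2k.
$$
All of these vectors are null, so the choice is possible at every step.
By construction $\zeta_i^{(r)}=0$ for $r>i$. For integers $j$, define
the real vectors
$$
Y_j^{(r)}=\sum_{i=0}^{2k}\gamma_i\re\bigl(e^{\ii jt_i}\zeta_i^{(r)}\bigr).
$$
Since $S_r$ is real,
\begin{align}\label{eq:recur}
Y_j^{(r+1)}=Y_{j+1}^{(r)}-S_rY_j^{(r)}
\quad\text{and}\quad Y_j^{(2k+1)}=0.
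\end{align}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the two kinds, with
$U_{-1}=0$. For $j\ge0$, the vector
$\re(e^{\pm\ii jt_i}\zeta_i^{(0)})=\cos(jt_i)\theta\pm\sin(jt_i)\bsv_i$
is the value at $\bsw=\bsw_i$ of
$$
T_j(\theta^\tran\bsw)\theta\pm
U_{j-1}(\theta^\tran\bsw)\bigl(\bsw-(\theta^\tran\bsw)\theta\bigr).
$$
This polynomial map has degree at most $j$. Its length on $B$ is at
most one, because $T_j(s)^2+(1-s^2)U_{j-1}(s)^2=1$. Applying the
hypothesis to its inner product with an arbitrary unit vector gives
$\Vert Y_j^{(0)}\Vert\le K'$ for $|j|\le k$.

From~\eqref{eq:recur} we now get $\Vert Y^{(r)}_j\Vert\le2^rK'$ for
$-k\le j\le k-r$. In particular $\Vert Y^{(r)}_{-k}\Vert\le2^rK'$ for
$0\le r\le2k$. Equation~\eqref{eq:recur} also gives
$\Vert Y_{j+1}^{(r)}\Vert\le\Vert Y_j^{(r)}\Vert+\Vert Y_j^{(r+1)}\Vert$.
By induction on $j$,
$$
\Vert Y_j^{(r)}\Vert\le2^r3^{j+k}K',\qquad j\ge-k,\quad0\le r\le2k+1.
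$$
Finally, $\theta^\tran Y_j^{(0)}=\sum_i\gamma_i\cos(jt_i)$, and
$\cos^jt$ is a convex combination of $\cos(mt)$ for $0\le m\le j$.
\end{proof}

The points $\bsz_i$ for a common shape lie on an ellipsoid that
flattens as $a\to\infty$. The next proof transfers
Lemma~\ref{lem:sphere} to that ellipsoid with no loss in~$a$.

\begin{proposition}\label{prop:moments}
Let $f$ belong to $\cf_n$ or $\cg_n$, with $k$, $M_j$ and $K$ given by
\eqref{eq:defk}, \eqref{eq:taylor} and~\eqref{eq:defK}. Then
$|M_j|_B\le C^jK$ for all $j>k$.
\end{proposition}
\begin{proof}
In this proof $\bsy=(y_0,\tby)$ is an arbitrary point of $B$.

First consider $\cg_n$, where $k=n$. Let
$s_i=\bsz_i^\tran\bsy\in[-2,2]$ and
$$
m_j^{(r)}=\sum_{i=0}^n\gamma_is_i^j\prod_{0\le i'<r}(s_i-s_{i'}).
$$
Then $|m_0^{(r)}|\le3^rK$ for $r\le n$, while $m_j^{(n+1)}=0$ and
$m_{j+1}^{(r)}=s_rm_j^{(r)}+m_j^{(r+1)}$. Induction on $j$ gives
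$|m_j^{(r)}|\le3^r5^jK$, and $r=0$ is the claim.

Now consider $\cf_n(a)$. Put $A=a+d$ and $\eta=\sqrt{d/A}\le1$. Define
unit vectors in $\real^{n+2}$ by $\bsw_0=(-1,0,\dots,0)$ and
$$
\bsw_i=\frac{(A-\Vert\bsc_i\Vert^2,\,-2\sqrt A\,\bsc_i)}
{A+\Vert\bsc_i\Vert^2},\qquad 1\le i\le n.
$$
We write points of $\real^{n+2}$ as $(s,\bsv)$ with $s\in\real$. The
map $(s,\bsv)\mapsto(\eta^2(1+s),\eta\bsv)$ takes $\bsw_i$ to $\bsz_i$
for $0\le i\le n$.

Let $Q$ have degree at most $k$ and $|Q|_B\le1$. Write
$Q=\sum_rs^rq_r(\bsv)$, where $q_r$ has degree at most $k-r$. By
Lemma~\ref{lem:poly}(a) with radius $2$, and~\eqref{eq:legendre} in the
variable $s$, we have $|q_r|_B\le C^k$. Replacing $s^2$ by
$1-\Vert\bsv\Vert^2$ shows that on the unit sphere
$$
Q=F_0(\bsv)+(1+s)F_1(\bsv),
$$
for polynomials $F_0$ and $F_1$ of degrees at most $k$ and $k-1$, both
bounded by $C^k$ on the unit ball. Therefore
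$Q(\bsw_i)=\tilde Q(\bsz_i)$ for
$$
\tilde Q(s,\bsv)=F_0(\bsv/\eta)+\eta^{-2}sF_1(\bsv/\eta).
$$
This polynomial has degree at most $k$, and Lemma~\ref{lem:poly}(a)
gives $|\tilde Q|_B\le C^k\eta^{-k-1}$. Because $n+2\le4k$,
Lemma~\ref{lem:poly}(c) shows that the hypothesis of
Lemma~\ref{lem:sphere} holds with $K'=C^k\eta^{-k-1}K$.

Finally, $\bsz_i^\tran\bsy=\eta(\eta y_0+\theta^\tran\bsw_i)$ for
$\theta=(\eta y_0,\tby)\in B$. The binomial theorem and
Lemma~\ref{lem:sphere} give
$$
|M_j(\bsy)|\le\eta^j\sum_{r=0}^j\binom jr3^{r+k}K'
=4^j(3C)^k\eta^{j-k-1}K.
$$
For $j>k$ the power of $\eta$ is at most one.
\end{proof}

\section{Upper bounds for high order effects}\label{sec:upper}

We keep the notation of Section~\ref{sec:param} and add
$$
h=\Vert\bsx\Vert^2-\Vert\tby\Vert^2,\qquad
\rho=\frac{\Vert\bsy\Vert}{\sqrt d},\qquad
W=2(1+\rho)^2\Bigl(1+\frac dh\Bigr).
$$
Here $h$ is the squared distance from $\bsx$ to $V$, which is positive
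with probability one.

\subsection{The Taylor remainder}

The following bound holds even where the Taylor series of $f$ diverges.

\begin{lemma}\label{lem:remainder}
There is an integer $\kappa\ge1$ depending only on $p$ such that for
$f$ in $\cf_n$ or $\cg_n$, $\ell\ge k$ and $h>0$,
$$|f-P_\ell(\bsy)|\le K\rho^{\ell+1}W^{\kappa\ell}.$$
\end{lemma}
\begin{proof}
Let $b_i=\bsz_i^\tran\bsy/\sqrt d$. Then $1+|b_i|\le1+2\rho\le W$. Also
$d+2\Vert\tby\Vert^2\le Wh$, and so
\begin{align*}
a_i+d+\Vert\bsc_i\Vert^2
&\le a_i+d+2\Vert\tby\Vert^2+2\Vert\tby-\bsc_i\Vert^2\\
&\le W\bigl(a_i+h+\Vert\tby-\bsc_i\Vert^2\bigr)
=W\bigl(a_i+\Vert\bsx-\bsc_i\Vert^2\bigr).
\end{align*}
By~\eqref{eq:lift}, every $b_i$ lies in the interval
$\{b:1/W\le1+b\le W\}$, which contains~$0$.

The remainder in the degree $\ell$ expansion of $(1+b)^p$ is
$b^{\ell+1}G(b)$, where
$$
G(b)=(\ell+1)\binom p{\ell+1}\int_0^1(1-s)^\ell(1+sb)^{p-\ell-1}\rd s.
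$$
Differentiating under the integral and evaluating a beta integral, we
find on that interval that
$$
\frac{|G^{(r)}(b)|}{r!}\le\Bigl|\binom p{\ell+1+r}\Bigr|\,W^{|p|+\ell+1+r}.
$$
The same quantity bounds any divided difference of $G$ of order $r$ at
points of the interval. Let $\sum_{r=0}^{n-1}q_rb^r$ interpolate $G$ at
$b_1,\dots,b_n$, in the sense of Hermite if some of them coincide. Its
Newton form, together with \eqref{eq:binom}, $1+|b_i|\le W$, $n\le2\ell$
and $W\ge2$, gives $\sum_r|q_r|\le W^{C\ell}$. Since $b_0=0$,
$$
f-P_\ell(\bsy)=\sum_{i=1}^n\gamma_ib_i^{\ell+1}G(b_i)
=\sum_{r=0}^{n-1}q_rM_{\ell+1+r}(\bsy/\sqrt d).
$$
Proposition~\ref{prop:moments} gives
$|M_j(\bsy/\sqrt d)|\le K(C\rho)^j$ for $j>\ell$. The result follows
from $\rho\le W$ and $r<2\ell$.
\end{proof}

\subsection{The distribution of $\bsy$}

We use Theorem 1.1 of \cite{rude:vers:2015}. If $\bsx$ has independent
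components with densities bounded by $b$, then its orthogonal
projection on any subspace of dimension $m$ has a density bounded by
$(Cb)^m$, for an absolute constant $C$.

\begin{lemma}\label{lem:dist}
Let the inputs be regular and let $\kappa$ and $\ell$ be positive
integers. There is a constant $C$ such that for $n\le2\ell$,
$d\ge C\ell$, any choice of $V$ and its basis, and any polynomial $Q$
of degree at most $\ell$,
\begin{align}
\e(\rho^{4(\ell+1)})&\le(C\ell/d)^{2(\ell+1)},\label{eq:rho}\\
\e(W^{4\kappa\ell})&\le C^\ell,\quad\text{and}\label{eq:W}\\
\e\bigl(Q(\bsy/\sqrt\ell)^2\bigr)&\ge C^{-\ell}|Q|_B^2.\label{eq:nondeg}
\end{align}
The constant depends on $\kappa$, $\ell$ and the input distribution.
For Gaussian inputs it depends on $\kappa$ alone.
\end{lemma}
\begin{proof}
Let $m=d-n-1$. We take $C$ large enough that $m\ge d/2$.

\emph{Gaussian inputs.} Here $\tby\sim\dnorm(0,I_{n+1})$ and
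$h\sim\chi^2_{(m)}$ are independent, and $n+1\le3\ell$. For positive
integers $q$ with $n+1+2q\le d/2$, the formulas for chi-squared moments
give
$$
\e(\Vert\tby\Vert^{2q})\le(3\ell+2q)^q
\quad\text{and}\quad\e((d/h)^q)\le2^q.
$$
The chi-squared moment generating function gives
$\e(e^{ty_0})\le e^{t^2/2}$ for $|t|\le\sqrt d/2$. With
$t=\pm\sqrt q$ we get
$\e(y_0^{2q})\le(2q)!\,q^{-q}e^{q/2}\le(Cq)^q$. Thus
$\e(\rho^{2q})\le(C(\ell+q)/d)^q$. Taking $q=2(\ell+1)$
proves~\eqref{eq:rho}. Taking $q=8\kappa\ell$ and using the
Cauchy--Schwarz inequality proves~\eqref{eq:W}.

If $\Vert\bsy\Vert\le\sqrt\ell$, then
$h=d+2\sqrt d\,y_0-\Vert\tby\Vert^2$ is within $5\sqrt{d\ell}$ of $m$.
By Stirling's formula, the $\chi^2_{(m)}$ density at $m(1+t)$ is at
least $e^{-mt^2}/(C\sqrt m)$ for $|t|\le1/2$. The change of variable
from $h$ to $y_0$ contributes a factor $2\sqrt d$, and the density of
$\tby$ is at least $(2\pi)^{-3\ell/2}e^{-\ell/2}$. So the density of
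$\bsy$ is at least $C^{-\ell}$ on the ball of radius $\sqrt\ell$. That
ball has dimension $n+2\le4\ell$, so it contains a unit cube and has
volume at least one. Now Lemma~\ref{lem:poly}(b)
gives~\eqref{eq:nondeg}.

\emph{Regular inputs.} Now $\ell$ is fixed, and so we can fix $n$ too.
Each component of $\bsy$ is a weighted sum of centered IID variables
with all moments finite, using weights of Euclidean norm at most one.
By the Marcinkiewicz--Zygmund inequality, each moment of
$\Vert\bsy\Vert$ is bounded, which gives~\eqref{eq:rho}. A ball of
radius $\sqrt{td}$ in $\real^m$ has volume at most $(Ct)^{m/2}$.
Applying the density bound to the projection on $V^\perp$ gives
$\Pr(h\le td)\le(Ct)^{m/2}$ for all $t>0$. Any given moment of $d/h$ is
therefore bounded for large $d$, and~\eqref{eq:W} follows.

Suppose that~\eqref{eq:nondeg} fails for every $C$. Then there is a
sequence with $d\to\infty$, $|Q|_B=1$ and
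$\e(Q(\bsy/\sqrt\ell)^2)\to0$. Along a subsequence, $Q$ converges to a
nonzero polynomial and $\bsy/\sqrt\ell$ converges in distribution to a
limit supported on the zeros of that polynomial. We get a contradiction
by showing that the limit has a density.

Let $\mu_3=\e(x_1^3)$ and $g(x)=x^2-\mu_3x-1$. Then
$\e(g(x_1))=\e(x_1g(x_1))=0$ and $v=\e(g(x_1)^2)>0$. Put
$Z=d^{-1/2}\sum_jg(x_j)$. Since $y_0=(Z+\mu_3y_1)/2$, the vector $\bsy$
is a fixed invertible linear image of $(Z,\tby)$. The densities of
$\tby$ are uniformly bounded, so its limit has a density. It remains to
show that in the limit $Z$ is $\dnorm(0,v)$ and independent of $\tby$.

Fix $s\in\real$ and $\tau\in\real^{n+1}$, and write
$\tau^\tran\tby=\theta^\tran\bsx$ with
$\Vert\theta\Vert=\Vert\tau\Vert$. At most $\Vert\tau\Vert^2\sqrt d$
indices have $|\theta_j|>d^{-1/4}$, and deleting their terms from $Z$
changes it by $o(1)$ in $L^2$. For every other index,
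$$
\e\bigl(e^{\ii sg(x_j)/\sqrt d+\ii\theta_jx_j}\bigr)
=\exp\Bigl(-\frac{s^2v}{2d}-\frac{\theta_j^2}2
+O\bigl(d^{-3/2}+|\theta_j|^3\bigr)\Bigr),
$$
and these errors sum to $O(d^{-1/4})$. Multiplying over $j$ and
comparing with the case $s=0$ gives
$$
\e\bigl(e^{\ii sZ+\ii\tau^\tran\tby}\bigr)
=e^{-s^2v/2}\,\e\bigl(e^{\ii\tau^\tran\tby}\bigr)+o(1),
$$
as required.
\end{proof}

\begin{proposition}\label{prop:tail}
For regular inputs, every nonconstant $f$ in $\cf_n$ or $\cg_n$
satisfies~\eqref{eq:tail}, with $C$ depending on $p$, $\ell$ and the
input distribution. For Gaussian inputs, $C$ depends on $p$ alone.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:remainder}, the bounds \eqref{eq:rho} and~\eqref{eq:W},
and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:remltwo}
\ltwo{f-P_\ell(\bsy)}\le C^\ell(\ell/d)^{(\ell+1)/2}K.
\end{align}
In particular $f$ is square integrable. We may therefore assume that
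its intercept was chosen to make $\e(f)=0$.

Next, $P_\ell(\bsy)=Q(\bsy/\sqrt\ell)$, where $Q$ has homogeneous parts
$\binom pj(\ell/d)^{j/2}M_j$. We apply Lemma~\ref{lem:poly}(a) to the
part with $j\le k$ that attains the maximum in~\eqref{eq:defK}. With
\eqref{eq:binom} and~\eqref{eq:nondeg}, that gives
\begin{align}\label{eq:pltwo}
\ltwo{P_\ell(\bsy)}\ge C^{-\ell}(\ell/d)^{k/2}K.
\end{align}
From \eqref{eq:remltwo} and~\eqref{eq:pltwo},
$\ltwo{f-P_\ell(\bsy)}\le\epsilon\ltwo{P_\ell(\bsy)}$ for
$\epsilon=C^\ell(\ell/d)^{(\ell+1-k)/2}$. If $\epsilon\le1/2$, then
$\ltwo{P_\ell(\bsy)}\le2\ltwo f$. Because $P_\ell(\bsy)$ has no effects
of order above $\ell$,
$$
R_\ell(f)\le\frac{\ltwo{f-P_\ell(\bsy)}^2}{\ltwo f^2}\le4\epsilon^2.
$$
If $\epsilon>1/2$, then $R_\ell(f)\le4\epsilon^2$ holds trivially.
\end{proof}

\section{Sums that attain the bounds}\label{sec:lower}

In this appendix the inputs are regular and $k\ge1$ is given. Constants
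may depend on $k$, $p$ and the input distribution. All centers lie on
the line through $\bse$. For a shape $a\ge0$, put
$$
\delta=(a+d)^{-1/2},\qquad\eta=\delta\sqrt d
\qquad\text{and}\qquad\xi=y_1+\ii\eta y_0.
$$

\begin{lemma}\label{lem:harmonic}
There are a complex number $\omega$ with $\re\omega=1$, depending only
on $k$, and a constant $C$ with the following property. If $d\ge C$ or
$a\ge d$, then each of the functions
$$
\re(\xi^j)\ \text{ and }\ \im(\xi^j)\quad\text{for }1\le j<k,
\qquad\text{and}\qquad\re(\omega\xi^k),
$$
is within $C\delta$ in $L^2$ of a member of $\cf_{2k-1}(a)$. The same
centers serve for all of them, and the terms of these sums have
standard deviations at most $C\delta^{1-k}$.
\end{lemma}
\begin{proof}
For $-\pi<t<\pi$, let $\bsc(t)=-\delta^{-1}\tan(t/2)\bse$. Expanding
the square gives
$$
\cos^2(t/2)\frac{a+\Vert\bsx-\bsc(t)\Vert^2}{a+d}=1+\delta L_t,
\qquad L_t=\eta(1+\cos t)y_0+\sin(t)y_1.
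$$
So $\psi_t=(1+\delta L_t)^p$ is a multiple of a multiquadric with shape
$a$. The same formula gives $\psi_\pi=1$. With $E(t)=-\ii e^{\ii t}$ we
have $L_t=\eta y_0+\re(\xi E(t))$. Hence for $j\ge1$,
\begin{align}\label{eq:leading}
L_t^j=2^{1-j}\re\bigl(\xi^jE(t)^j\bigr)
+\text{a trigonometric polynomial of degree less than }j.
\end{align}

The $2k$ functions $1$, $\re(E^j)$ for $1\le j\le k$, and $\im(E^j)$
for $1\le j<k$, are linearly independent. Point evaluations span the
dual of their span, and evaluation at $\pi$ is nonzero. We can
therefore choose $t_1,\dots,t_{2k-1}\in(-\pi,\pi)$, depending only on
$k$, whose evaluations form a basis of that dual together with the one
at $t_0=\pi$. Let $\Lambda_j$ be the combination of these evaluations
that takes the value $1$ on $\re(E^j)$ and $0$ on the other $2k-1$
functions. Define $\Lambda_j'$ in the same way for $\im(E^j)$. Both
annihilate trigonometric polynomials of degree less than $j$. Put
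$\omega=1+\ii\Lambda_k(\im(E^k))$. Acting on the variable $t$
in~\eqref{eq:leading}, we get
$$
\Lambda_j(L_t^j)=2^{1-j}\re(\xi^j)\quad\text{and}\quad
\Lambda_j'(L_t^j)=-2^{1-j}\im(\xi^j)\quad\text{for }j<k,
$$
and $\Lambda_k(L_t^k)=2^{1-k}\re(\omega\xi^k)$.

For $0\le j\le k$, Taylor's theorem gives
$$
\Bigl|\psi_t-\sum_{r=0}^j\binom pr\delta^rL_t^r\Bigr|
\le C\delta^{j+1}|L_t|^{j+1}\max\bigl(1,(1+\delta L_t)^{p-j-1}\bigr).
$$
The right side vanishes at $t_0$. We claim that it is $O(\delta^{j+1})$
in $L^2$ at the other $t_i$. Each moment of $L_t$ is bounded, as in the
proof of Lemma~\ref{lem:dist}, and $\delta\le1$. If $a\ge d$, then
$1+\delta L_t\ge\cos^2(t/2)/2$. If $a<d$, then
$1+\delta L_t\ge\cos^2(t/2)h/(2d)$, where $h$ is the squared distance
to any plane through $0$ and $\bse$. By~\eqref{eq:W}, any given moment
of $d/h$ is bounded for large $d$. That proves the claim.

Applying $\Lambda_j$ removes the terms with $r<j$, so
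$$
\delta^{-j}\binom pj^{-1}\Lambda_j(\psi_t)=\Lambda_j(L_t^j)+O(\delta)
\quad\text{in }L^2,
$$
and likewise for $\Lambda'_j$. The left side belongs to $\cf_{2k-1}(a)$
and has centers $\bsc(t_1),\dots,\bsc(t_{2k-1})$. Its coefficients on
the $\psi_{t_i}$ are $O(\delta^{-k})$, and the case $j=0$ of the claim
gives $\sd(\psi_{t_i})=O(\delta)$.
\end{proof}

\begin{proposition}\label{prop:flat}
For regular inputs and every $d$, each polynomial of degree at most $k$
in $y_1=\bse^\tran\bsx$ belongs to the $L^2$ closures of both
$\cf_{2k-1}$ and $\cg_k$.
\end{proposition}
\begin{proof}
Let $a\to\infty$ in Lemma~\ref{lem:harmonic}. Then $\delta$ and $\eta$
tend to zero, so $\re(\xi^j)\to y_1^j$ and $\re(\omega\xi^k)\to y_1^k$
in $L^2$. The approximating sums share their centers, so their linear
combinations stay in $\cf_{2k-1}$.

For $\cg_k$, take $T>0$ and put $g=y_1+(\Vert\bsx\Vert^2-d)/(2T)$. For
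small $s>0$, the function $(1+sg)^p$ is a multiple of the multiquadric
with center $-T\bse$ and shape $2T/s-d-T^2$. For $0\le j\le k$,
$$
s^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji(1+isg)^p\to j!\binom pjg^j
\qquad\text{as }s\downarrow0.
$$
This holds in $L^2$ by dominated convergence, because $g$ is bounded
below and has all moments finite. Together these sums use only $k$
multiquadrics and a constant. So every polynomial of degree at most $k$
in $g$ is in the closure of $\cg_k$. Now let $T\to\infty$.
\end{proof}

The last step uses the classical link between Hermite polynomials and
elementary symmetric statistics; see \cite{rubi:vita:1980}. We need it
for complex variables and with a rate.

\begin{proposition}\label{prop:construct}
For regular inputs and fixed $k$, there is a constant $C$ such that the
following holds for $d\ge C$. Let $\ch$ be $\cg_k$, or $\cf_{2k-1}(a)$
for any $a\ge0$. Then there are $f\in\ch$ and a function $g$ with unit
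variance and effects of order $k$ only, such that
$\ltwo{f-g}\le Cd^{-1/2}$. For $\ch=\cf_{2k-1}(0)$, the standard
deviations of the terms of $f$ sum to at most $Cd^{(k-1)/2}$.
\end{proposition}
\begin{proof}
Consider $\cf_{2k-1}(a)$ first. We have $\xi=d^{-1/2}\sum_j\xi_j$ for
the centered IID variables $\xi_j=x_j+\ii\eta(x_j^2-1)/2$. Let
$$
H=k!\,d^{-k/2}\sum_{|u|=k}\prod_{j\in u}\xi_j.
$$
Then $\re(\omega H)$ has effects of order $k$ only. Its variance is
$$
(k!)^2d^{-k}\binom dk\,\e\bigl((\re(\omega\xi_1\cdots\xi_k))^2\bigr).
$$
The polynomial $\re(\omega\xi_1\cdots\xi_k)$ is nonzero, because its
coefficient of $x_1\cdots x_k$ is $\re\omega=1$. The expectation above
is thus positive and continuous for $0\le\eta\le1$. So the variance is
bounded away from zero, uniformly in $a$ and in $d\ge k$.

By Newton's identities, $H=N(\pi_1,\dots,\pi_k)$ for the power sums
$\pi_r=d^{-r/2}\sum_j\xi_j^r$. Here $N$ is a real polynomial that
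depends only on $k$ and is monic of degree $k$ in its first argument.
Now $\pi_1=\xi$ has bounded moments. For every fixed $q$, the variables
$\pi_2-\e(\xi_1^2)$ and $\pi_3,\dots,\pi_k$ are $O(d^{-1/2})$ in $L^q$,
uniformly in $\eta$. This follows from the Marcinkiewicz--Zygmund
inequality for the first one and the triangle inequality for the rest.
By H\"older's inequality,
\begin{align}\label{eq:newton}
\ltwo{H-N(\xi,\e(\xi_1^2),0,\dots,0)}\le Cd^{-1/2}.
\end{align}
The second function in~\eqref{eq:newton} is a monic polynomial of
degree $k$ in $\xi$ with bounded complex coefficients. After
multiplication by $\omega$, its real part is a constant plus a
combination of the functions in Lemma~\ref{lem:harmonic}, with bounded
real coefficients. Since $\delta\le d^{-1/2}$, that lemma puts
$\re(\omega H)$ within $Cd^{-1/2}$ of $\cf_{2k-1}(a)$. Dividing by
$\sd(\re(\omega H))$ gives $f$ and $g$. When $a=0$ we have
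$\delta^{1-k}=d^{(k-1)/2}$, which gives the last claim.

For $\cg_k$, repeat the argument with $\eta=0$ and $\omega=1$. The
second function in~\eqref{eq:newton} is then a real polynomial of
degree $k$ in $y_1$, and Proposition~\ref{prop:flat} applies.
\end{proof}

\end{document}
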